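\documentclass[notitlepage,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\To}{\Rightarrow}
\newcommand{\iy}{\infty}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1.}}

\begin{document}

\title{A sharp buffer size threshold for existence of diffusion limits
for serve-the-longest-queue with many classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study serve-the-longest-queue for $N\to\iy$ statistically identical classes, with buffers
of equal size $b\ge2$, exponential service times, and independent stationary renewal arrivals
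whose interarrival times have finite variance. In both the conventional and the Halfin-Whitt
regimes, the scaled total queue length converges for every interarrival density if and only if
$\liminf b/\log N>0$, and for every bounded density if and only if $b\to\iy$.
When $b\to\iy$, all subsequential limits are diffusions reflected at a level that is given
explicitly by the Laplace transform of the interarrival law. If also $b=o(\log N)$, a single
mixture of exponential laws produces every level from zero to the total buffer space.
\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns a multiclass queue in heavy traffic that has buffers of equal size and
is scheduled by serve-the-longest-queue (SLQ). For a fixed number of classes, Atar and Saha
\cite{AS} proved that in the {\it conventional} regime the diffusion limit exists, and depends
only on first and second order data. For the {\it Halfin-Whitt} (HW) regime they gave a
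counterexample, built from deterministic arrival patterns that change with the scaling
parameter. We ask how many classes their positive result can tolerate, and answer the
question for identical classes with renewal arrivals and exponential service.

Let $N\to\iy$ be the number of classes and $b\ge2$ the size of each buffer, and let the
interarrival times be positive, with a fixed law of finite variance. If $N\le e^{Cb}$ for some
$C$, the conclusion of \cite{AS} on the total queue length persists: the buffers act as one
shared buffer of size $Nb$. This condition cannot be weakened. Whenever it fails, there is a
smooth interarrival density for which no limit exists, even with a single server. Bounded
densities have their own threshold, which is $b\to\iy$. Both thresholds are the same in the
HW regime.

In the counterexample of \cite{AS} the undetermined quantity is the direction of reflection,
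and this calls for a limit of dimension two or more. Our limits are one-dimensional. For
$b\to\iy$ it is the {\it position} of the reflecting boundary that is affected. We show that
about
\[
\frac{\log N}{-\log\EE e^{-N\xi}}
\]
places in each buffer are unusable, where $\xi$ is an interarrival time, normalized to have
mean one. This number is governed by the law of $\xi$ near zero. For fixed $b$ and a hazard
rate bounded above and away from zero, it is the {\it drift} that is affected.

The model with finite buffers arose in the study of strategic customers \cite{AS2}.
Problem 1 of \cite{AS} asks whether renewal arrivals with a density can prevent convergence.
It is posed for fixed $N$, a case we do not treat; our examples show that they can when
$N\to\iy$. Apart from \cite{AS}, the closest work is that of Gupta and Walton \cite{GW} on
Markovian join-the-shortest-queue. With Poisson arrivals, the numbers of free places in our
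buffers evolve as the queues in their model, as long as some customer is waiting. The Poisson
case of Theorem \ref{th3} is therefore essentially theirs, and so is the idea, used in Section
\ref{sec5}, of averaging over a fast $M/M/1$ queue at the boundary. Logarithmic buffer
requirements for SLQ are known in a worst case setting with rate-limited inputs \cite{Gail},
where the aim is to exclude all losses. Dieker and Suk \cite{DS} obtain limits for a randomized
SLQ with many unbounded buffers. A heavy traffic limit that depends on more than two moments,
for an unrelated reason, appears in \cite{Limic}.

Section \ref{sec2} states the threshold result and two limit theorems, and derives the former
from the latter. Section \ref{sec3} gives a criterion for convergence, which is verified for
growing buffers in Section \ref{sec4} and for fixed buffers in Section \ref{sec5}.
Non-exponential service is left open (Problem \ref{prob1}).

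\medskip

Our notation is as follows. We write $x^\pm=(\pm x)\vee0$. For a function $f$ on $\R_+$,
$\|f\|_T$ is its supremum norm and $w_T(f,\cdot)$ its modulus of continuity on $[0,T]$.
For a point process $A$ and an interval $J$ of length $|J|$, $A[J]$ counts the points in $J$,
and $A(t)=A(0,t]$. Convergence in law, for processes in the $J_1$ topology, is denoted by
$\To$. A tight sequence of processes with only continuous limits is {\it $C$-tight}.
`W.h.p.' means with probability tending to one. The letters $c,C$ denote positive constants
that do not depend on the scaling parameter and may change from line to line.

\section{Counterexamples in both regimes, and the threshold}\label{sec2}

The $n$th system has $N=N_n\to\iy$ classes, each with a buffer of size $b=b_n\ge2$. The index
$n$ is mostly suppressed. Put
\[
K=Nb,\qquad \tau=K^2/N.
\]
Let $\calF$ be the set of laws on $(0,\iy)$ with mean one and finite variance. Fix $F\in\calF$,
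{\it not depending on $n$}, denote its variance by $\sigma^2$, and let
\[
\bar F=1-F,\qquad \phi(r)=\int e^{-ru}F(du),\qquad \psi=-\log\phi.
\]
The function $\psi$ is concave and increasing, with $\psi(0)=0$, $\psi'(0)=1$ and
$\psi(\iy)=\iy$. The arrival processes $E_1,\ldots,E_N$ are independent stationary renewal
processes with interarrival law $F$, and $E=\sum_iE_i$.

There are $m$ exponential servers, each of rate $\mu/m$, where
\begin{equation}\label{ht}
K(\mu/N-1)\to\hat\mu\in\R.
\end{equation}
An arriving customer enters service if a server is free. Otherwise it joins the buffer of its
class, or is lost if that buffer is full. A server that completes a job takes a customer from
a longest nonempty queue, with ties broken uniformly at random. At time zero all servers are
busy and all buffers are empty.

The conventional regime is $m=1$ and the HW regime is $m=K^2$. Once time is accelerated by
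$\tau$, the total arrival rate is $K^2$, the total buffer space is $K$, and in the HW regime the
individual service rate tends to one. These are the scalings of \cite{AS}, with $K^2$ as the
scaling parameter.

Service is generated by an independent Poisson process $S$ of rate $\mu$, whose points we call
{\it ticks}. Each tick goes to a uniformly chosen server. It completes a job if that server is
busy, and is wasted otherwise. We take $E_i$ and $S$ to be defined on all of $\R$. A.s., no two
of their points coincide. Let $Q_i$ be the content of buffer $i$, let $X$ be the number of
customers in the system minus $m$, and let $I$ and $R$ count wasted ticks and lost customers.
Then $X^+=\sum_iQ_i$. With
\[
(\hat X^n,\hat W^n,\hat I^n,\hat R^n)(t)=K^{-1}(X,E-S,I,R)(\tau t),
\]
we have
\begin{equation}\label{bal}
\hat X^n=\hat W^n+\hat I^n-\hat R^n.
\end{equation}
The scaled total queue length is $(\hat X^n)^+$, and takes values in $[0,1]$.

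Let $W$ be a Brownian motion from zero with drift $-\hat\mu$ and variance $1+\sigma^2$.
By Lemma \ref{lem1} below, $\hat W^n\To W$ for all choices of $N_n$, $b_n$ and $F$. Thus the
net input always has the limit dictated by the first and second order data.

To describe the limits of $\hat X^n$, let $y\in[0,1]$ and let $g:(-\iy,y)\to\R_+$ be continuous,
nondecreasing, and zero on $(-\iy,0)$. Consider continuous processes $(Z,L,U)$, with $L$ and
$U$ nondecreasing and starting from zero, such that
\begin{equation}\label{sde}
\begin{split}
&Z=W+L-U,\qquad Z\le y,\qquad 1_{\{Z<y\}}dU=1_{\{Z<y\}}g(Z)dt,\\
&\begin{cases}
Z\ge0\ \text{ and }\ 1_{\{Z>0\}}dL=0&\text{in the conventional regime},\\
dL=Z^-dt&\text{in the HW regime}.
\end{cases}
\end{split}
\end{equation}
There is at most one such $Z$ (Lemma \ref{lem2}), and we denote it by $Z^{y,g}$, or by $Z^y$
when $g=0$. Thus $Z^y$ is the reflected Brownian motion on $[0,y]$ in the conventional regime,
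and the HW diffusion reflected at $y$ in the HW regime. In the conventional regime we set
$Z^0=0$. For fixed $N$ and $m=1$, Theorem 2 of \cite{AS} gives the limit $Z^1$.

\begin{theorem}\label{th1}
Fix either regime, and sequences $N_n\to\iy$, $b_n\ge2$ and $\mu_n$ satisfying \eqref{ht}.
\begin{itemize}
\item[(i)] If $\liminf b/\log N>0$ then $\hat X^n\To Z^1$ for every $F\in\calF$.
\item[(ii)] If $b\to\iy$ then $\hat X^n\To Z^1$ for every $F\in\calF$ with a bounded density.
\item[(iii)] If $b\to\iy$ and $\liminf b/\log N=0$, there is a countable mixture of exponential
laws, $F\in\calF$, for which every $Z^\theta$, $\theta\in[0,1]$, is a subsequential limit of
$\hat X^n$. In particular, $(\hat X^n)^+$ does not converge in law.
\item[(iv)] If $b$ does not tend to infinity, there is $F\in\calF$ with a bounded density for
which $(\hat X^n)^+$ does not converge in law.
\end{itemize}
The laws in (iii) and (iv) have exponentially bounded tails and $C^\iy$ densities on $(0,\iy)$.
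\end{theorem}

Hence the queue length limit exists for all $F\in\calF$ with a density exactly when
$\liminf b/\log N>0$, and for all $F\in\calF$ with a bounded density exactly when $b\to\iy$.
The first three parts rest on a complete description of the limits for growing buffers. Define
\begin{equation}\label{theta}
\gamma_n=\frac{\log N}{b\,\psi(N)},\qquad \theta_n=(1-\gamma_n)^+.
\end{equation}

\begin{theorem}\label{th2}
Let $F\in\calF$ and $b\to\iy$. In either regime, if $\theta_n\to\theta$ then
$\hat X^n\To Z^\theta$. Consequently, $(\hat X^n)^+$ converges in law if and only if $\theta_n$
converges.
\end{theorem}

The reason for \eqref{theta} is the following. With probability about $e^{-k\psi(N)}$, an
arrival is followed by $k$ more of its class before the next tick. SLQ has no opportunity to
react to such a burst. There are $K^2$ arrivals per unit of scaled time, and an order of $K$
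losses is needed to move $\hat X^n$. So the losses become overwhelming once a typical buffer
has fewer than $\log K/\psi(N)$ free places. The work lies in showing that no other mechanism
causes losses earlier.

The limit may also exist and differ from $Z^1$. Take $b=\lceil\sqrt{\log N}\rceil$, and
$F(t)=\exp\{-\kappa\sqrt{\log(1/t)}\}$ for small $t$, where $\kappa>0$. Karamata's theorem gives
$\phi(N)\sim F(1/N)$, so $\theta=(1-1/\kappa)^+$. As only the behavior of $F$ near zero is
prescribed, this is compatible with any $\sigma^2>0$.

For fixed $b$ we assume that $F$ has a hazard rate $h$, and that for constants $h_-,h_+,h_0$,
\begin{equation}\label{haz}
0<h_-\le h\le h_+<\iy,\qquad h(u/N_n)\to h_0\quad\text{for every }u>0.
\end{equation}
For $f\in(0,1)$ let $r(f)>0$ be the unique solution of
$\int_0^\iy e^{-ru}\bar F(u)du=f$, and set
\[
z(f)=\phi(r(f))=1-f\,r(f),\qquad q(f)=\frac{z(f)}{1-z(f)}.
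\]
Let $z=q=0$ on $(-\iy,0]$. Both functions are continuous and nondecreasing on $(-\iy,1)$.

\begin{theorem}\label{th3}
Let $b\ge2$ be fixed and let $F\in\calF$ satisfy \eqref{haz}. In either regime,
$\hat X^n\To Z^{y,g}$, where
\[
y=1-1/b,\qquad g(x)=b\,h_0\,q(bx-b+2).
\]
Moreover, the law of $(Z^{y,g})^+$ determines $h_0$ and the entire law $F$.
\end{theorem}

The fixed-$N$ result of \cite{AS} allows class-dependent rates and general service times.
Our proofs use both the symmetry of the classes and the exponential service times. In
particular, the following question remains.

\begin{problem}\label{prob1}
Find the counterpart of \eqref{theta} for a single server with i.i.d.\ service times of finite
variance.
\end{problem}

\pf{Proof of Theorem \ref{th1}, given Theorems \ref{th2} and \ref{th3}}
In case (i), $b\to\iy$, and $\gamma_n\to0$ because $\psi(N)\to\iy$. In case (ii),
$\phi(N)\le C/N$, and so $\gamma_n\le(1+o(1))/b\to0$. Theorem \ref{th2} gives both statements.

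For (iii), fix a sequence $x_j\in(0,1]$, $j\ge1$, that accumulates at every point of $[0,1]$.
Choose $n_1<n_2<\cdots$ so that, with
\[
\la_j=N_{n_j},\qquad p_j=\exp\Big\{-\frac{\log N_{n_j}}{x_jb_{n_j}}\Big\},
\]
one has
\[
x_jb_{n_j}\ge2,\qquad p_1\le\tfrac14,\qquad p_{j+1}\le\tfrac12p_j,\qquad \la_{j+1}\ge\la_j^2.
\]
This can be done because $b$ and $(\log N)/b$ both tend to infinity along a subsequence. Let
$p_0=1-\sum_{j\ge1}p_j$ and $\la_0=p_0/(1-\sum_{j\ge1}p_j/\la_j)\in(0,1]$, and define
\[
\bar F(t)=\sum_{j\ge0}p_je^{-\la_jt}.
\]
This law has mean one and a $C^\iy$ density on $(0,\iy)$, and $\bar F(t)\le e^{-\la_0t}$.
Since $\phi(\la_j)=\sum_ip_i\la_i/(\la_i+\la_j)$, we have for $j\ge2$
\[
\tfrac12p_j\le\phi(\la_j)\le\sum_{i\ge j}p_i+\frac{\la_{j-1}}{\la_j}
\le2p_j+\la_j^{-1/2}\le3p_j.
\]
Thus $\psi(N_{n_j})\sim\log(1/p_j)$, that is, $\gamma_{n_j}/x_j\to1$. Every $\theta\in[0,1]$ is
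then a limit point of $\theta_n$, and Theorem \ref{th2} applies along the corresponding
subsequence.

For (iv), choose a subsequence $n_j$ on which $b$ is constant, and such that the intervals
$[1/(jN_{n_j}),j/N_{n_j}]$ are disjoint and tend to zero. Let $\tilde h:(0,\iy)\to[1,2]$ be a
$C^\iy$ function that equals $1$ on the odd-numbered intervals and $2$ on the even-numbered
ones. Let $\nu$ be the mean of the law with hazard rate $\tilde h$, and let $F$ have hazard rate
$h(t)=\nu\tilde h(\nu t)$. Then $F$ has mean one, a bounded smooth density, and an exponentially
bounded tail. Condition \eqref{haz} holds with $h_0=\nu$ along odd $j$ and with $h_0=2\nu$ along
even $j$. By Theorem \ref{th3}, $(\hat X^n)^+$ has different limit laws along the two
subsequences.
\qed

\section{A criterion for convergence}\label{sec3}

In this section we reduce both limit theorems to estimates on the loss process. The horizon
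$T$ is fixed and arbitrary in what follows.

For an interval of length $u$ to contain more than $v\ge0$ points of $E_1$, it must contain
a first point, and the next $\lfloor v\rfloor$ interarrival times must sum to at most $u$.
Chernoff's bound therefore gives
\begin{equation}\label{tail}
\PP(E_1(u)>v)\le(u\wedge1)\exp\{ru-(v-1)\psi(r)\},\qquad r>0.
\end{equation}
Limit theorems for superpositions of many renewal processes go back to Whitt \cite{Whitt}.
We include a proof that covers all $F\in\calF$ and all relative growth rates of $N$ and $b$.

\begin{lemma}\label{lem1}
One has $\hat W^n\To W$.
\end{lemma}

\pf{Proof}
By \eqref{ht}, independence, and the central limit theorem for $S$, it suffices to show that
$\hat E^n(t)=K^{-1}(E(\tau t)-K^2t)$ converges to a driftless Brownian motion with variance
$\sigma^2$. This process is $N^{-1/2}$ times a sum of $N$ independent copies of the centered
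process $\tau^{-1/2}(E_1(\tau t)-\tau t)$. The latter has the required limit by the renewal
central limit theorem. By standard renewal theory,
\[
{\rm Var}\,E_1(u)\le Cu\quad\text{for all }u,\qquad u^{-1}{\rm Var}\,E_1(u)\to\sigma^2
\quad\text{as }u\to\iy.
\]
Hence the squares of the summands are uniformly integrable for each $t$, and Lindeberg's theorem
gives convergence of the finite-dimensional laws.

For tightness, let $\zeta=E_1(u)-u$ and $m_2=1+\sigma^2$. We have $r-m_2r^2/2\le\psi(r)\le r$.
With $r=(m_2\sqrt{1+u})^{-1}$, \eqref{tail} yields $\PP(\zeta>v)\le C(u\wedge1)e^{-rv/2}$. So for
$0<\la\le r/4$,
\[
\EE e^{\la\zeta}\le1+\tfrac12\la^2\EE[\zeta^2e^{\la\zeta^+}]\le1+C\la^2u.
\]
If $Nu\ge1$ we may take $\la=(8m_2\sqrt{Nu})^{-1}$, and obtain $\EE e^{\la(E(u)-Nu)}\le C$.
Taking $u=\tau\Delta$ gives
\[
\PP\big(\hat E^n(t+\Delta)-\hat E^n(t)>\Delta^{1/4}\big)\le C\exp\{-c\Delta^{-1/4}\},
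\qquad \Delta\ge K^{-2}.
\]
Sum this bound over the dyadic subintervals of $[0,T+1]$ with lengths in $[K^{-2},2\eta]$.
Since $E$ is nondecreasing, enlarging an interval to the finest of these grids lowers the
increment of $\hat E^n$ by at most $4/K$. By dyadic decomposition,
\[
\omega:=\sup_{0\le s\le t\le(s+\eta)\wedge T}\big(\hat E^n(t)-\hat E^n(s)\big)\le C\eta^{1/4}+4/K
\]
for large $n$, outside an event whose probability tends to zero with $\eta$, uniformly in $n$.
On each interval $[j\eta,(j+1)\eta]\subset[0,T]$, the process $\hat E^n$ lies between
$\hat E^n((j+1)\eta)-\omega$ and $\hat E^n(j\eta)+\omega$. Together with the convergence of
finite-dimensional laws, this proves $C$-tightness.
\qed

\begin{lemma}\label{lem2}
For almost every path of $W$, \eqref{sde} has at most one solution $Z$. The law of $Z^+$
determines $y$. If $y>0$, it also determines $\sigma^2$ and $g$.
\end{lemma}

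\pf{Proof}
For fixed $t$ and $C$, the fraction of $s\in[t,t+\eta]$ with $|W(s)-W(t)|\le C(s-t)$ tends to
zero in mean as $\eta\to0$. By Fatou's lemma and Fubini's theorem, almost every path of $W$
has a finite approximate derivative only on a Lebesgue null set. Fix such a path. Almost every
point of $\{t:Z(t)=y\}$ is a density point of this set at which $L$ and $U$ are differentiable.
At such a point $W=Z-L+U$ has a finite approximate derivative. So the set is null.

Let $(Z,L,U)$ and $(Z',L',U')$ be two solutions. On an interval where $Z>Z'$ we have $Z'<y$,
and hence
\[
dU'=g(Z')dt\le1_{\{Z<y\}}g(Z)dt\le dU.
\]
There we also have $dL\le dL'$, in both regimes. Thus $Z-Z'$ cannot increase while positive,
and $Z\le Z'$. By symmetry, $Z=Z'$.

The argument applies on every $[0,t]$, so a solution is adapted to $W$. Let $0<x<y$. If $Z<x$ on
$[0,1]$ then $W(1)\le x+g(x)$. Hence $Z$ reaches $x$ with positive probability, and this
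identifies $y$. While in $(0,y)$, $Z$ is a diffusion with variance $1+\sigma^2$ and continuous
drift $-\hat\mu-g$. The law of $Z^+$ determines these coefficients, and then $g$, since $g(0)=0$.
\qed

\begin{lemma}\label{lem3}
Let $y$ and $g$ be as in \eqref{sde}. Then $\hat X^n\To Z^{y,g}$, provided the following hold.
\begin{itemize}
\item[(A)] For every $x>y$, every $C$, and every compact interval $J\subset\R_+$ with $|J|>0$,
\[
\PP\big(\hat X^n>x\text{ on }J,\ \hat R^n[J]\le C\big)\to0.
\]
\item[(B)] For every $x<y$ and every continuous $\chi:\R\to[0,1]$ that vanishes on $[x,\iy)$,
\[
\int_0^\cdot\chi(\hat X^n)d\hat R^n-\int_0^\cdot(\chi g)(\hat X^n)dt\To0.
\]
\end{itemize}
\end{lemma}

\pf{Proof}
Ticks are wasted only when $X<0$. Hence, by \eqref{bal},
\begin{equation}\label{up}
\hat X^n(t)^+-\hat X^n(s)^+\le w_T(\hat W^n,t-s),\qquad s\le t\le T.
\end{equation}
Let $x>y$. If $\hat X^n>x$ on $J\subset[0,T]$ then $\hat R^n[J]\le2\|\hat W^n\|_T+1$. By (A) and
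Lemma \ref{lem1}, this event has vanishing probability. Partitioning $[0,T]$ into intervals of
length $\eta$ and using \eqref{up}, we get $\sup_{[0,T]}\hat X^n\le x+w_T(\hat W^n,2\eta)$ w.h.p.
Therefore
\begin{equation}\label{sup}
\Big(\sup_{[0,T]}\hat X^n-y\Big)^+\To0.
\end{equation}
This settles the conventional regime with $y=0$, which we now exclude.

We next prove $C$-tightness. In the HW regime, $(\hat X^n)^-\le2\|\hat W^n\|_T$ on $[0,T]$, since
there are no losses while $X<0$. The process $\hat I^n$ has jumps of size $1/K$ and compensator
$(\mu/N)\int_0^\cdot(\hat X^n)^-dt$. So $\hat I^n-\int_0^\cdot(\hat X^n)^-dt\To0$, and $\hat I^n$
is $C$-tight.

Now take $x<y$, with $x>0$ in the conventional regime. By (B), the process
$\int_0^\cdot1_{\{\hat X^n\le x\}}d\hat R^n$ is $C$-tight. Given a subinterval of $[0,T]$ of
length $\eta$, let $s$ and $t$ be the first and last times in it at which a loss occurs with
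$\hat X^n>x$, if there are any. Then
\[
\hat R^n[s,t]\le K^{-1}+w_T(\hat W^n,\eta)+\hat I^n[s,t]+\Big(\sup_{[0,T]}\hat X^n-x\Big)^+.
\]
In the conventional regime, \eqref{up} shows that $\hat I^n[s,t]=0$ if $w_T(\hat W^n,\eta)<x$.
Letting $n\to\iy$, $\eta\to0$ and $x\uparrow y$, in this order, we see from \eqref{sup} that
$\hat R^n$ is $C$-tight in both regimes. In the conventional regime,
$\hat I^n(t)=\sup_{[0,t]}(\hat W^n-\hat R^n+K^{-1})^-$ is then $C$-tight too.

Let $(Z,W,L,U)$ be a subsequential limit of $(\hat X^n,\hat W^n,\hat I^n,\hat R^n)$. By
\eqref{sup}, $Z\le y$. By (B), $\chi(Z)dU=(\chi g)(Z)dt$ for all $\chi$ as in (B). The
conditions on $L$ follow from the two descriptions of $\hat I^n$ above. Thus \eqref{sde} holds,
and Lemma \ref{lem2} identifies the limit.
\qed

\section{The limit for growing buffers}\label{sec4}

For an integer $\ell\ge0$ let $V_\ell=\sum_i(Q_i-\ell)^+$. The policy enters this section only
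through the following property.
\begin{itemize}
\item[(P)] While $V_\ell>0$, all servers are busy, every tick lowers $V_\ell$ by one, and none of
the processes $Q_i\wedge\ell$ decreases.
\end{itemize}
If $V_\ell(t)>0$, the {\it $\ell$-busy period} at $t$ is the interval $[s,t]$, where $s\le t$ is
the last time at which $V_\ell$ jumped from $0$ to $1$.

\pf{Proof of Theorem \ref{th2}}
The second assertion follows from the first, since by Lemma \ref{lem2} the processes
$(Z^\theta)^+$ have distinct laws. For the first we verify (A) and (B) with $y=\theta$ and $g=0$.
Time is unscaled in this proof, except in the interval $J$ of Step 1.

\step{Step 1: Condition (A)}
As $\hat X^n\le1$, we may assume that $\theta<x<1$. Let $\ell=\lfloor xb\rfloor$ and $k=b-\ell$.
By concavity, $\psi(\mu)/\psi(N)\to1$. Also, $\liminf\gamma_n\ge1-\theta$. Hence
\[
\limsup\frac{k\psi(\mu)}{\log N}\le\frac{1-x}{1-\theta}<1,
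\]
and there is $\delta\in(0,1)$ such that $\phi(\mu)^k\ge K^{\delta-1}$ for large $n$.

Fix $J\subset[0,T]$. A {\it gap} is an interval between consecutive ticks. A {\it trial} is a gap
that starts after the left endpoint of $\tau J$ and contains an arrival. Its first arrival is its
{\it leader}. The trial {\it succeeds} if it contains at least $k$ further arrivals of the
leader's class. Each leader arrives at a stopping time, at which its own renewal process and $S$
both start afresh. The outcome is known before the next leader arrives. So the outcomes are
i.i.d., with success probability $\phi(\mu)^k$.

W.h.p., all gaps that meet $[0,T\tau]$ are shorter than $4N^{-1}\log K$. By \eqref{tail} with
$\psi(r)\ge2$, we have $\EE e^{E(1/N)}\le(1+C/N)^N\le e^C$. So w.h.p.\ each of the $O(K^2)$
intervals $[j/N,(j+1)/N]$ meeting these gaps contains at most $3\log K$ arrivals. Each gap then
contains at most $C\log^2K$ arrivals. By the proof of Lemma \ref{lem1},
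$E[\tau J]\ge|J|K^2/2$ w.h.p. It follows that w.h.p.\ the first $\lfloor K^2/\log^3K\rfloor$
trials lie in $\tau J$, and at least $K^{1+\delta/2}$ of them succeed.

Suppose that $X>xK$ throughout $\tau J$. Then $V_\ell>0$ there. By (P), the sum
$\sum_iQ_i\wedge\ell\le K$ is nondecreasing on $\tau J$, and it grows whenever an arrival finds its
queue below $\ell$. So at most $K$ leaders find their queue below $\ell$. In every other successful
trial, $k+1$ customers arrive at a buffer with at most $k$ free places, and one of them is lost.
Hence $\hat R^n[J]\ge K^{\delta/2}-1$ outside an event of vanishing probability. This proves (A).

\medskip

For (B), fix $x<\theta$, and call a loss at time $t\le T\tau$ {\it early} if $X(t)\le xK$. We must
show that the number of early losses, divided by $K$, tends to zero in probability. We may assume
that $x>0$. Then $\gamma_n\to1-\theta$. Choose $\eps\in(0,1)$ with
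\begin{equation}\label{eps}
(1-\eps)(1-x-2\eps)>1-\theta,
\end{equation}
and from now on let
\[
\ell=\lceil(x+\eps)b\rceil,\qquad \ell'=\ell+\lceil\eps b\rceil,\qquad k=b-\ell'.
\]
Thus $k/b\to1-x-2\eps>0$.

\step{Step 2: W.h.p., the $\ell$-busy period at every early loss has length at most $\eps b/2$}
Cover $[0,T\tau]$ by $O(K)$ consecutive blocks of length $d=\eps^2b/16$. Choose $r>0$ with
$(1+\eps/4)\psi(r)\ge r$. For a block $J$, the variables $\zeta_i=(E_i[J]-(1+\eps/4)d)^+$ are
independent, and $\PP(\zeta_i>v)\le e^{(1-v)\psi(r)}$ by \eqref{tail}. Since $d\to\iy$,
\[
\PP\Big(\sum_i\zeta_i>\eps Nd/4\Big)\le C^Ne^{-cNd}\le e^{-c'K}
\]
for some $c'>0$ and large $n$. A similar bound holds for the lower tail of $S[J]$. So w.h.p., for
all blocks $J$ and all sets $H$ of at most $(1-\eps)N$ classes,
\begin{equation}\label{blocks}
\sum_{j\in H}E_j[J]\le(1-\eps/2)Nd,\qquad S[J]\ge(1-\eps/4)Nd.
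\end{equation}

Consider an early loss at time $t$, with $\ell$-busy period $[s,t]$. Let
$H=\{j:Q_j(t)\ge\ell\}$. Then $|H|\le Nx/(x+\eps)\le(1-\eps)N$. By (P), the queues outside $H$
are below $\ell$ throughout $[s,t]$, and so their arrivals do not contribute to $V_\ell$. Hence
$S[s,t]\le\sum_{j\in H}E_j[s,t]$. If $[s,t]$ contains exactly $p$ blocks, it meets at most $p+2$,
and \eqref{blocks} gives $p(1-\eps/4)\le(p+2)(1-\eps/2)$. Thus $p+2\le8/\eps$, and
$t-s\le8d/\eps=\eps b/2$.

\step{Step 3: Only a thin stream of arrivals reaches the levels above $\ell'$}
Call an arrival at time $u$ {\it marked} if its class has at least $\eps b$ arrivals in
$[u-\eps b/2,u)$. Let $M_i$ be the point process of marked class-$i$ arrivals, and $M=\sum_iM_i$.
The $M_i$ are independent and stationary, as $M_i$ is a function of $E_i$ alone. In the situation of
Step 2, all queues are at most $\ell$ just before time $s$. So every arrival in $[s,t]$ that finds
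its queue at or above $\ell'$ is marked. This includes the lost arrival.

Let $\PP^0$ be the Palm law given a class-$1$ arrival at time $0$. Under it, the $j$th preceding
class-$1$ arrival is at $-\Sigma_j$, where $\Sigma_j$ is a sum of $j$ independent variables with
law $F$. The other arrival processes and $S$ keep their laws and remain independent. With $r$ as
in Step 2,
\[
\PP^0(\text{the arrival at $0$ is marked})\le e^{r\eps b/2-\eps b\psi(r)}\le e^{-cb}.
\]
Along the indices $n$ with $b>N$, this gives $\EE M(T\tau)\le Tb^4e^{-cb}\to0$, and w.h.p.\ there
is no early loss. We may therefore assume that $b\le N$, so that $\tau\le N^3$.

Let $\la=\log(2/\eps)$. For $|J|\le4$, Campbell's formula gives
\[
\EE e^{\la M_1[J]}-1\le\EE\big[M_1[J]e^{\la E_1[J]}\big]
\le|J|\,\EE^0\big[1_{\{0\text{ is marked}\}}e^{\la E_1[-4,4]}\big]=:|J|\delta_n.
\]
Since $\psi$ is unbounded, $E_1[-4,4]$ has all exponential moments under $\PP^0$. So
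$\delta_n\to0$ by the Cauchy-Schwarz inequality, and
\begin{equation}\label{mgf}
\EE e^{\la M[J]}\le e^{N|J|\delta_n},\qquad |J|\le4.
\end{equation}
Consequently, w.h.p.\ each of the $O(N^3)$ unit blocks covering $[0,T\tau]$ contains at most $N/4$
marked arrivals and at least $3N/4$ ticks. The $\ell'$-busy period $[s',t]$ at an early loss is
contained in $[s,t]$, and so $S[s',t]\le M[s',t]$. Counting blocks as in Step 2 gives $t-s'\le3$.

\step{Step 4: Counting early losses}
Work on the events of Steps 2 and 3, and let the early loss at $t$ be of class $i$. As
$Q_i(s'-)\le\ell'$ and $Q_i(t-)=b$, we have $E_i[s',t)=k+j$ for some $j\ge0$. With
$M^{(i)}=M-M_i$,
\[
k\le V_{\ell'}(t-)\le k+j+M^{(i)}[s',t)-S[s',t).
\]
So there exist $j\ge0$ and $u\le3$ such that
\begin{equation}\label{bad}
E_i[t-u,t)\ge k+j,\qquad S[t-u,t)-M^{(i)}[t-u,t)\le j.
\end{equation}
This property of an arrival involves only the primitive processes. By Campbell's formula, the
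expected number of arrivals in $[0,T\tau]$ that have it is $TK^2P_n$, where $P_n$ is its
$\PP^0$-probability for $i=1$ and $t=0$.

To bound $P_n$, fix $v\ge0$ and split according to $p=\lfloor Nu\rfloor$. By Chernoff's bound,
\eqref{mgf}, and $e^{-\la}=\eps/2$, we have for large $n$
\begin{align*}
&\PP\big(S[-u,0)-M^{(1)}[-u,0)\le j\text{ for some }u\in[v,3]\big)\\
&\qquad\le\sum_{p=\lfloor Nv\rfloor}^{3N}
\PP\big(S[-\tfrac pN,0)-M^{(1)}[-\tfrac{p+1}N,0)\le j\big)\\
&\qquad\le\sum_{p\ge\lfloor Nv\rfloor}
\exp\big\{\la j-(1-\tfrac\eps2)\tfrac{\mu}{N}p+(p+1)\delta_n\big\}
\le Ce^{\la j}e^{-(1-\eps)Nv}.
\end{align*}
The first inequality in \eqref{bad} says that $u\ge\Sigma_{k+j}$. Conditioning on $E_1$, we obtain
\[
P_n\le C\sum_{j\ge0}e^{\la j}\phi((1-\eps)N)^{k+j}
\le2C\phi((1-\eps)N)^k\le2Ce^{-(1-\eps)k\psi(N)}.
\]
Here we used $\phi((1-\eps)N)\to0$, and then the concavity of $\psi$. Finally, by \eqref{eps},
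\[
\log K-(1-\eps)k\psi(N)=b\psi(N)\big[\gamma_n-(1-\eps)(1-x-2\eps)+o(1)\big]\to-\iy.
\]
Thus $TK^2P_n=o(K)$. This proves (B), and Lemma \ref{lem3} completes the proof.
\qed

\section{The limit for buffers of fixed size}\label{sec5}

Throughout this section $b$ is fixed and \eqref{haz} holds. Let $a_i(t)$ be the time since the last
class-$i$ arrival. Then $E_i$ has intensity $h(a_i)$. Define
\[
\Lambda=\sum_ih(a_i),\qquad \alpha=\sum_ih(a_i)1_{\{Q_i=b-1\}},\qquad
\rho=\sum_ih(a_i)1_{\{Q_i=b\}},
\]
\[
V=V_{b-1},\qquad f=N^{-1}X^+-(b-2).
\]
Thus $V$ is the number of full buffers, $\alpha$ is the intensity of its upward jumps, and $\rho$ is
the intensity of losses. For each $t$, $\Lambda(t)$ is a sum of $N$ bounded i.i.d.\ variables with
mean $\int h\bar F=1$. Let $B(t)$ be the length of the $(b-1)$-busy period at $t$, with $B(t)=0$ if
$V(t)=0$.

\begin{lemma}\label{lem4}
For every $\delta>0$ and $T$ there are $c,C$ such that, for all large $n$, $t\le T\tau$ and $u\ge0$,
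\[
\PP\big(f(t)\le1-\delta,\ V(t)\vee NB(t)\ge u\big)\le Ce^{-cu}+Ce^{-cN}.
\]
In particular, as $V\le N$, one has $\EE[V(t)^21_{\{f(t)\le1-\delta\}}]\le C$.
\end{lemma}

\pf{Proof}
Let $\eta=h_-\delta/(3b)$. By the Hoeffding and Markov inequalities, the event
\[
\Omega_n=\Big\{\int_0^{T\tau}(\Lambda-(1+\eta)N)^+ds\le1\Big\}
\]
has probability at least $1-Ce^{-cN}$. If $f(t)\le1-\delta$, at least $\delta N/b$ queues are below
$b-1$ at time $t$. By (P) they are below $b-1$ during the whole $(b-1)$-busy period at $t$, where
therefore $\alpha\le\Lambda-3\eta N$.

Let $A$ count the upward jumps of $V$. For an integer $0\le p\le Nt$ put $J'=(t-p/N,t]$ and
$J=(t-(p+1)/N,t]\cap\R_+$. For $v\ge1$, on the event
\[
\Omega_n\cap\{f(t)\le1-\delta,\ V(t)\ge v,\ \lfloor NB(t)\rfloor=p\}
\]
we have $A[J]-S[J']\ge v$ and $\int_J\alpha\,ds\le(1-2\eta)p+1+h_+$. Since $A$ and $S$ have no
common jumps, the exponential supermartingale gives, for $\la>0$,
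\[
\EE\exp\Big\{\la A[J]-(e^\la-1)\int_J\alpha\,ds-\la S[J']+(1-e^{-\la})\mu p/N\Big\}\le1.
\]
For small $\la$ and large $n$, the event thus has probability at most $Ce^{-\la v-\eta\la p}$. Sum
over all $p$ with $v=u\vee1$, and over $p\ge\lfloor u\rfloor$ with $v=1$.
\qed

\begin{lemma}\label{lem5}
Let $\chi:\R\to[0,1]$ be continuous and vanish on $[1-\delta,\iy)$ for some $\delta>0$. Let
$t_n\to\iy$, with $t_n\le T\tau$. Then
\[
\EE\Big|\int_{t_n}^{t_n+1}\chi(f)\big(\rho-h_0q(f)\big)ds\Big|\to0.
\]
\end{lemma}

\pf{Proof}
As $\rho\le h_+V$, Lemma \ref{lem4} bounds the integrand in $L^2$. It therefore suffices to prove
convergence in probability along a further subsequence of any subsequence. Shift time so that
$t_n$ becomes the origin.

\step{Step 1: Fluid limits}
The processes $V_\ell$, $0\le\ell<b$, have unit jumps at rates $O(N)$. So the processes $V_\ell/N$
are $C$-tight, and their martingale parts vanish. Passing to a subsequence and using Skorohod's
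representation, assume that they converge a.s., locally uniformly on $\R$, to bounded Lipschitz
functions $v_\ell$. Note that $\Lambda/N\to1$ in $L^1$, uniformly in time. We shall use twice that
a bounded Lipschitz function $w:\R\to\R_+$ with $w'\le-cw$ a.e.\ on $\{w>0\}$ is zero.

Since $\alpha\le\Lambda-h_-V$, (P) gives $v_{b-1}'\le-h_-v_{b-1}$ a.e.\ where $v_{b-1}>0$. Hence
$v_{b-1}=0$ and $\rho/N\to0$. Then $v_0'=0$ a.e.\ where $v_0>0$, so $v_0$ is constant. Thus $f$
converges locally uniformly to a random constant $f_*$.

Let $D=\sum_i(b-2-Q_i)^+=V_{b-2}-Nf$. At least $D/b$ queues are below $b-2$, and their arrivals do
not raise $V_{b-2}$. Hence $v_{b-2}'\le-h_-(v_{b-2}-f_*)/b$ a.e.\ where $v_{b-2}>0$. Taking
$w=v_{b-2}-f_*^+\ge0$, we get $v_{b-2}=f_*^+$. Let $Y=V_{b-2}-V$ be the number of queues at or
above $b-1$. We have shown that, locally uniformly,
\begin{equation}\label{fluid}
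V/N\to0,\qquad Y/N\to f_*^+,\qquad D/N\to f_*^-.
\end{equation}

\step{Step 2: For each $t$, $\alpha(t)/N\to z(f_*)$ in probability on $\{f_*<1\}$}
On $\{f_*\le0\}$ this follows from $\alpha\le h_+Y$. Fix $\eps>0$, and define
\[
\pi=\frac{\mu1_{\{V=0\}}}{Y\vee\eps N},\qquad \Pi(t)=\int_0^t\pi\,ds,\quad t\in\R.
\]
Ties are broken uniformly, so when $Y\ge\eps N$, each queue at or above $b-1$ falls below $b-1$
with intensity $\pi$. The functions $\Pi$ are nondecreasing and uniformly Lipschitz. We may assume
that they too converge, for each rational $\eps$, and we denote the limit by $\Pi_*$.

Fix $t$, and let $\varphi$ be either $1$ or $h$. For $s\le t$ set
\[
G(s)=\frac{e^{\Pi(s)}}N\sum_i1_{\{Q_i(s)\ge b-1\}}
\frac{(\varphi\bar F)(a_i(s)+t-s)}{\bar F(a_i(s))}.
\]
We compute the drift of $G$ when $Y\ge\eps N$. Between jumps, the $i$th term grows at the relative
rate $\pi+h(a_i)$. Service sets it to zero at rate $\pi$. At rate $h(a_i)$, an arrival replaces it
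by $N^{-1}e^{\Pi(s)}(\varphi\bar F)(t-s)1_{\{Q_i(s-)\ge b-2\}}$. The growth cancels the two
removal rates, and the drift is
\[
e^{\Pi(s)}(\varphi\bar F)(t-s)\,\frac1N\sum_ih(a_i(s))1_{\{Q_i(s)\ge b-2\}}.
\]
The last sum differs from $\Lambda(s)$ by at most $h_+D(s)$. On a compact interval $[t_0,t]$, $G$ has
jumps of size $O(1/N)$ at rate $O(N)$, so its martingale part vanishes. Also,
$G(t_0)\le Ce^{\Pi(t)}e^{-h_-(t-t_0)}$. Let $n\to\iy$ and then $t_0\to-\iy$. By \eqref{fluid}, in
probability on $\{f_*>\eps\}$,
\begin{equation}\label{age}
\frac1N\sum_i1_{\{Q_i(t)\ge b-1\}}\varphi(a_i(t))\to
\int_0^\iy e^{\Pi_*(t-u)-\Pi_*(t)}\varphi(u)\bar F(u)du.
\end{equation}

For $\varphi=1$ the left side is $Y(t)/N$. So on $\{\eps<f_*<1\}$, for all rational $t$ and then
by continuity for all $t\in\R$,
\[
e^{\Pi_*(t)}=\int e^{\Pi_*(t-u)}\nu(du),\qquad \nu(du)=f_*^{-1}\bar F(u)1_{\{u>0\}}du.
\]
Deny's theorem \cite{Deny} states the following. If the support of a positive measure $\nu$
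generates $\R$ as a closed group, then every nonnegative continuous solution of $w=w*\nu$ is a
mixture of the functions $e^{rt}$, over the real $r$ with $\int e^{-ru}\nu(du)=1$. Here the only such
$r$ is $r(f_*)$, and so $\Pi_*(t)=r(f_*)t$.

For $\varphi=h$, the right side of \eqref{age} is now $\phi(r(f_*))=z(f_*)$. The left side differs
from $\alpha(t)/N$ by at most $h_+V(t)/N$. As $\eps$ is arbitrary, the claim follows.

\step{Step 3: The mean number of full buffers}
With $\Phi(v)=v(v+1)/2$,
\[
\Phi(V(1))-\Phi(V(0))=\int_0^1\big(\alpha(V+1)-\mu V\big)ds+\mathcal M(1),
\]
where $\mathcal M$ is a martingale with $\langle\mathcal M\rangle(1)\le CN\int_0^1(V+1)^2ds$. By
Lemma \ref{lem4}, the variables $V(0)$, $V(1)$ and $\int_0^1V^2ds$ are tight on $\{f_*<1-\eps\}$,
for every $\eps>0$. Divide by $N$, and use Lenglart's inequality for $\mathcal M$. By Step 2 and the
Cauchy-Schwarz inequality, $\int_0^1(z(f_*)(V+1)-V)ds\to0$ in probability on this event. Hence
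\begin{equation}\label{meanV}
\int_0^1V\,ds\to q(f_*)\quad\text{in probability on }\{f_*<1\}.
\end{equation}

\step{Step 4: The loss intensity}
A class whose buffer is full has had an arrival in the current $(b-1)$-busy period, so its age is
at most $B$. Thus for every $u>0$,
\[
|\rho-h_0V|\le\sum_i|h(a_i)-h_0|1_{\{a_i\le u/N\}}+h_+V1_{\{NB>u\}}.
\]
Each $a_i$ has density $\bar F\le1$. The mean of the first term is therefore at most
$\int_0^u|h(v/N)-h_0|dv$, which tends to zero by \eqref{haz}. By Lemma \ref{lem4} and the
Cauchy-Schwarz inequality, the mean of the second term on $\{f\le1-\delta\}$ is at most
$Ce^{-cu}+o(1)$. So $\int_0^1\chi(f)|\rho-h_0V|ds\to0$ in mean.

Combined with \eqref{meanV} and the uniform convergence of $f$ to $f_*$, this proves the assertion
on $\{f_*<1\}$. On $\{f_*\ge1\}$, $\chi(f)$ vanishes on $[0,1]$ for all large $n$.
\qed

\pf{Proof of Theorem \ref{th3}}
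We verify the conditions of Lemma \ref{lem3}. Let $x>y=1-1/b$. If $\hat X^n>x$ on $J$, then
$V\ge(x-y)K$ on $\tau J$, and $K^{-1}\int_{\tau J}\rho\,ds\ge h_-(x-y)\tau|J|\to\iy$. The difference
$\hat R^n[J]-K^{-1}\int_{\tau J}\rho\,ds$ is centered, with variance at most $h_+|J|$. This gives (A).

Let $\chi$ be as in (B), and put $\tilde\chi(v)=\chi((v+b-2)/b)$. Losses occur only when $X>0$, and
$g$ vanishes on $(-\iy,0]$. So the process in (B) equals
\[
\frac1K\int_0^{\tau t}\tilde\chi(f(s-))\big(dR(s)-\rho(s)ds\big)
+\frac1K\int_0^{\tau t}\tilde\chi(f)\big(\rho-h_0q(f)\big)ds,
\]
where we used $\tau=bK$. By Lemma \ref{lem4}, the first term is a martingale with variance $O(1/K)$
at time $T$. Split the second into $O(K)$ integrals over unit intervals and a remainder. Lemma
\ref{lem5} holds for every sequence $t_n\to\iy$ with $t_n\le T\tau$, so the sum of the absolute
values of these integrals has mean $o(K)$. The integrand is bounded in $L^2$, so the supremum of the
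remainder over $t\le T$ has mean $O(K^{1/2})$. This gives (B), and the convergence follows.

By Lemma \ref{lem2}, the law of $(Z^{y,g})^+$ determines $y$, $\sigma^2$ and $g$, and hence the
function $h_0q$ on $(0,1)$. As $f\uparrow1$ we have $r(f)\to0$, and
\[
1-f\sim\tfrac12(1+\sigma^2)r(f),\qquad 1-z(f)\sim r(f).
\]
So $(1-f)h_0q(f)\to h_0(1+\sigma^2)/2$, which determines $h_0$. Then $q$, $z$ and
$r(f)=(1-z(f))/f$ are determined. Finally, $\phi(r(f))=z(f)$, and $r(f)$ ranges over $(0,\iy)$.
This determines the Laplace transform of $F$.
\qed

\end{document}
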